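# ROBUSTNESS IN RELATIVE-REWARD POLICY OPTIMIZATION: A MINIMAX LAW, THE LIMIT OF PAIRS, AND WHAT A THIRD RESPONSE BUYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

REBEL and other group-relative methods learn from reward gaps among $G$ responses drawn from the current policy. We determine how robust any algorithm using such data can be. Clean rewards lie in a unit window with an unknown prompt-dependent offset. Each reward is displaced by at most $M$ with probability at most $\varepsilon$, and the policy class has radius $L$ in total-variation path length. With unlimited data, the minimax regret is
$$\min\Big\{1,\ \varepsilon+\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{\lceil G/2\rceil}\min(M,L)\Big\},$$
up to universal constants and a factor $G^2$ in the second term. For pairs this is $\varepsilon\min(M,L)$. Squared and Huber gradients attain the two branches, and no loss, critic, or use of memory does better. With three responses, errors made at different points of training can be made to cancel, and the accumulating term falls to $\varepsilon^2\min(M,L)$. Regret $O(\varepsilon)$ requires a group size logarithmic in $\min(M,L)$, whose leading constant we identify. The upper bound comes from an explicit reward transformation that can be used inside squared-loss REBEL.

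## 1 INTRODUCTION

REBEL (Gao et al., 2024) fits policy log-ratio differences to the reward gap between two responses. RLOO (Ahmadian et al., 2024) and GRPO (Shao et al., 2024) compare larger groups. All three remove the prompt-dependent offset of a reward model, and all three are exposed to its occasional large errors.

Anonymous (2026) asks whether a categorical loss protects REBEL from such errors. That study compares the squared, Huber, and HL-Gauss losses, finds that the winner depends on the contamination, and recommends Huber as a default. It leaves open whether some other method is robust in general, and what robustness would cost. We settle both questions in a minimax model.

The difficulty is accumulation. On-policy data compare a policy only with its neighbors, so the total gain of a run must be assembled from local comparisons. A step of unit length carries an unavoidable error of order $\varepsilon$, at any group size. Over a path of length $L$ these errors might add up to $\varepsilon L$, or they might telescope. The number of responses per prompt decides which is possible.

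**Contributions.**

- *A minimax law.* Theorem 1 gives the regret floor in terms of contamination rate, amplitude, path length, and group size. It is sharp up to constants for each $G$, and its exponential rate in $G$ is exact.
- *Errors that cancel.* A bounded reward transformation tracks the clean gain along any path. Its first-order contamination error does not grow with the path (Theorem 2). Inside REBEL it gives an improvement guarantee without realizability or coverage (Theorem 4).
- *A lower bound for all algorithms.* We build two environments whose on-policy reward gaps have the same law, although training raises the clean reward in one and lowers it in the other (Theorem 3).
- *The scope of the law.* Theorem 5 treats reference samples, drifting reward levels, and one-sided spikes.

**Related work.** Our contamination model descends from Huber (1964), and Lee et al. (2026) study pairwise regression under arbitrary prompt offsets. Robust gradient methods (Diakonikolas et al., 2019; Prasad et al., 2020) control each gradient's error separately. Adding such bounds along a path cannot beat $\varepsilon L$ here. Zhang et al. (2021) prove an $\Omega(\varepsilon)$ lower bound for corrupted reinforcement learning and give upper bounds under linear structure.

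Kim (2026) and Li et al. (2026) propose robust group baselines, and Wu et al. (2025) argue that pairs suffice for GRPO with verifiable rewards. Gao et al. (2026) show that group-dependent rewards can separate GRPO's update from the true gradient. The closest method is OrderGrad (Parmas et al., 2026), which differentiates order-statistic objectives. One term of our rule is a gradient of that kind, to which we add a cap on long gaps and a correction back to the mean. To our knowledge, no earlier work gives a minimax floor in terms of group size or path length.

Moment-matched priors and Chebyshev estimators are established tools (Lepski et al., 1999; Wu & Yang, 2019), including for binomial mixtures (Tian et al., 2017). The base $\varepsilon/(1-\varepsilon)$ is that of polynomial approximation to the sign function on two intervals (Eremenko & Yuditskii, 2007). Our lower bound adds a way to reuse one moment-matched ambiguity many times while clean rewards stay in a unit window.

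## 2 Setup and the witness rule

**Rewards.** Let $x\sim\rho$ be a prompt and $\mathcal Y$ a countable response space. An *instance* gives, for each $(x,y)$, the joint law of a clean reward $r$ and an observed reward $\tilde r$. The pair is drawn afresh at each evaluation. The objective is $J(\pi):=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}[r]$.

**Assumption 1** (Unit window, unknown offset). There is a bounded function $b$ with $r\in[b(x),b(x)+1]$. Neither $b$ nor a bound on it is known.

**Assumption 2** (Contamination). For every $(x,y)$, $\Pr(\tilde r\ne r)\le\varepsilon$ and $|\tilde r-r|\le M$. The value $M=\infty$ is allowed.

**Learners.** A learner knows $\rho$, $\varepsilon$, $M$, and a policy class $\Pi$. It fixes any finite budget $n$ and makes $n$ adaptive queries. A query names $\pi\in\Pi$ and returns a fresh $x\sim\rho$, independent responses $y_1,\dots,y_G\sim\pi(\cdot|x)$, and their observed rewards. The learner outputs $\hat\pi\in\Pi$ and has regret $\sup_\Pi J-J(\hat\pi)$. Memory and computation are unrestricted.

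**Path length.** A *path* is a measurable family $(\pi_s)_{s\in[0,1]}$ such that $s\mapsto\pi_s(\cdot|x)$ is absolutely continuous in $\ell^1$. Its length is
$$\int_0^1\mathbb E_x\Big[\tfrac12\sum_y|\dot\pi_s(y|x)|\Big]ds .$$
For a linearly interpolated training run, this is the sum of the total-variation distances between successive policies. Give $\Pi$ the distance defined by the infimal length of a path inside $\Pi$. We say that $\Pi$ has *radius at most $L$* if it is totally bounded and lies within distance $L$ of some $\pi_0\in\Pi$.

The *floor* of $(\rho,\Pi)$ is the infimum over learners of the worst-case expected regret. Let $\mathfrak R(G,\varepsilon,M,L)$ be the supremum of the floors over all $(\rho,\Pi)$ of radius at most $L$.

**Notation.** Throughout, $G\ge2$, $0<\varepsilon\le1/4$, $M\ge3$, and $3\le L<\infty$. The letters $c,C$ denote universal positive constants, and
$$k:=\lceil G/2\rceil,\qquad \gamma:=\frac{\varepsilon}{1-\varepsilon},\qquad \Lambda:=\min(M,L),\qquad u_0:=\varepsilon(1-\varepsilon).$$

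**The witness rule.** We replace an observed reward $\tilde r$ by $A(\tilde r;z)$. The *witnesses* $z$ are observed rewards of other responses from the same prompt and policy. The rule has a *capped* and an *uncapped* version.

For $k=1$ there is one witness. The capped rule is $A(a;z):=\operatorname{clip}_{[-1,1]}(a-z)$ and the uncapped rule is $a-z$. These give the update directions of the Huber and squared losses at the current policy.

For $k\ge2$ there are $2k-2$ witnesses. With $T_j$ the Chebyshev polynomial of degree $j$, define
$$\Phi(u):=\frac1Z\int_0^u\Big[1+T_{k-2}\Big(\frac{2u'}{u_0}-1\Big)\Big]du',\qquad q(p):=\int_0^p\Phi\big(p'(1-p')\big)\,dp',$$
where $Z$ is chosen so that $q(1)=1$. Define $\Psi$ by
$$p-q(p)=(1-2p)\,\Psi\big(p(1-p)\big).$$
By Lemma A.1, we can write $\Phi(u)=\sum_{j=1}^{k-1}\phi_ju^j$ and $\Psi(u)=\sum_{j=1}^{k-1}\psi_ju^j$. Put
$$z_j^-:=\max(z_1,\dots,z_j),\qquad z_j^+:=\min(z_{j+1},\dots,z_{2j}),$$
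$$B_j(z):=[z_j^-,z_j^+)\setminus[z_j^-+1,\,z_j^+-1),$$
where reversed intervals are empty. Each $B_j(z)$ has Lebesgue measure $|B_j(z)|\le2$. The capped rule is
$$A(a;z):=\sum_{j}\phi_j\,\big|B_j(z)\cap(-\infty,a)\big|+\sum_{i=0}^{2k-2}h(z_1,\dots,z_i,a,z_{i+1},\dots,z_{2k-2}),\tag{1}$$
$$h(z_0,z_1,\dots,z_{2k-2}):=\sum_j\psi_j\int_{B_j(z_1,\dots,z_{2k-2})}\big(1-2\cdot\mathbf 1\{z_0>\tau\}\big)\,d\tau .$$
The uncapped rule replaces $B_j(z)$ by $[z_j^-,z_j^+)$ in the first sum of (1) only. Both versions use at most $G$ responses and are invariant to a common offset.

For triples, $\Phi(u)=6u$ and $\Psi(u)=u$. The first term of (1) then differentiates the median of three, with long gaps shortened. The second differentiates a bounded version of "mean minus median."

## 3 Group size sets the floor: the law, cancellation, and the lower bound

Complete proofs: Appendices A–C.

### 3.1 The minimax law

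**Theorem 1** (Regret floor).
$$c\,\min\big\{1,\ \varepsilon+k^{-1/2}\gamma^k\Lambda\big\}\ \le\ \mathfrak R(G,\varepsilon,M,L)\ \le\ \min\big\{1,\ 72\,\varepsilon+Ck^{3/2}\gamma^k\Lambda\big\}.$$

| Responses per prompt | Floor, up to constants and truncation at 1 |
|---|---|
| 2 | $\varepsilon\min(M,L)$ |
| 3 or 4 | $\varepsilon+\varepsilon^2\min(M,L)$ |
| 5 or 6 | $\varepsilon+\varepsilon^3\min(M,L)$ |

**Corollary 1** (The price of robustness). *At any fixed $G$ and $\varepsilon>0$, the floor is at least $1/32$ once $\Lambda$ is large enough. For fixed $\varepsilon$ and $\delta$ with $72\varepsilon<\delta<1/32$, the smallest $G$ with $\mathfrak R\le\delta$ is*
$$(2+o(1))\,\frac{\log\Lambda}{\log((1-\varepsilon)/\varepsilon)}\qquad(\Lambda\to\infty).$$

**Remarks.** For pairs, the squared direction is minimax optimal when $M\le L$ and the Huber direction when $L\le M$. Once both $M$ and $L$ exceed $1/\varepsilon$, every pairwise method has constant worst-case regret. This includes categorical losses with tied or untied heads.

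The Chebyshev weights matter for large groups. The expected median of $2k-1$ rewards moves by $M\Pr(\mathrm{Bin}(2k-1,\varepsilon)\ge k)$ under a spike of size $M$. That probability has exponential base $4\varepsilon(1-\varepsilon)$, which is larger than $\gamma$.

### 3.2 Cancellation along a path

Define the *measured gain* of a path by
$$W:=\int_0^1\mathbb E\big[A(\tilde r;z)\,\partial_s\log\pi_s(y|x)\big]\,ds,$$
where $y$ and the witnesses are drawn from $\pi_s$. This is the integrated policy gradient of the transformed reward, and on-policy queries estimate it without bias.

**Theorem 2** (Tracking). *There are constants $\beta_1=4\varepsilon$, $\beta_2=13.5\,\varepsilon^2$, and in general $\beta_k\le1200\,k^{3/2}\gamma^k$, such that every path of finite length $\ell$ satisfies*
$$\big|W-\big(J(\pi_1)-J(\pi_0)\big)\big|\le\begin{cases}36\varepsilon+\beta_k\,\ell&\text{for the capped rule,}\\ 36\varepsilon+\beta_kM&\text{for the uncapped rule, if }M<\infty.\end{cases}$$
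*On uncontaminated instances the error is zero. The capped rule satisfies $|A|\le A_{\max}\le C^k$ for all inputs.*

*Proof idea.* Let $S$ be the survival function of the observed reward on one prompt. We construct a potential consisting of $b+\int_b^{b+1}q(S)$ and a bounded correction. It stays within $18\varepsilon$ of the clean value, so its error is paid only at the two ends of the path. The learner cannot differentiate this potential exactly, because $b$ is unknown. Rule (1) does so up to terms that contain two factors of $\varepsilon$ and the slope of $\Phi$ on $[0,u_0]$. The Chebyshev choice makes that slope $O(k^{3/2}\gamma^{k-2})$.

### 3.3 A lower bound for every learner

Let $\rho$ be uniform on $[0,1]$, let $N:=\lfloor L\rfloor$, and let $\mathcal Y:=\{0,\dots,N\}$. The *chain class* consists of the prompt-independent policies supported on an edge $\{j,j+1\}$. It has one parameter and radius at most $L$.

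**Theorem 3** (Indistinguishable rise and fall). *The floor of the chain class is at least $\varepsilon$. It is also at least*
$$\frac1{32}\min\Big\{1,\ \frac{\gamma^k\Lambda}{24\sqrt k}\Big\},$$
*even when clean rewards are deterministic and take values in $\{b(x),b(x)+1\}$.*

*The full-support log-linear class $\pi_\theta(y)\propto e^{-\kappa(y-\theta)^2}$, $\theta\in[0,N]$, also has radius at most $L$. On this class both bounds, divided by four, hold for every learner with $nG\le e^\kappa/4$.*

*Proof idea.* Split a prompt's observed reward into two clusters, with the heavier one clean, and move the upper cluster by one unit. Whether the clean reward moved depends on whether that cluster's mass $p$ exceeds $1/2$. A group reveals only $G$ moments of $p$, which leaves an ambiguity of order $\gamma^k/\sqrt k$.

To repeat the step we must remove the contamination, and this reveals which cluster was clean. We therefore randomize the distance between the clusters. Except at the two extreme distances, the state after the step no longer records whether a move occurred. Prompts at those distances are frozen and the rest are reused. The frozen prompts limit the number of repetitions to order $M$, and the path limits it to order $L$.

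### 3.4 REBEL with witnesses

Let $k\ge2$. At round $t$, draw $y$, $y'$, and $2k-2$ witnesses from $\pi_t$. Use the capped rule to form the target
$$a_t:=A(\tilde r;z)-A(\tilde r';z),$$
and fit it with the squared loss. Because we transform the endpoints, the expected target remains a potential difference. Anonymous (2026, Proposition 3) shows that nonlinear transformations of the gap itself lose this property.

Assume that the iterates have a common support. Write $f_t:=\eta^{-1}\log(\pi_{t+1}/\pi_t)$, $g_t:=f_t(x,y)-f_t(x,y')$, $\tilde f_t:=f_t-\mathbb E_{y\sim\pi_t}f_t$, and $\sigma_t^2:=\mathbb E_{\rho,\pi_t}\tilde f_t^{\,2}$.

**Theorem 4** (Improvement without realizability). *Suppose $\eta|\tilde f_t|\le1$ and $\eta\le1/(40kA_{\max})$. Suppose each fit is nearly as good as not moving: $\mathbb E(g_t-a_t)^2\le\mathbb Ea_t^2+\delta_t$. Then*
$$J(\pi_T)-J(\pi_0)\ \ge\ \frac\eta4\sum_{t<T}(\sigma_t^2-\delta_t)-36\varepsilon-\beta_k\sum_{t<T}\mathbb E_x\mathrm{TV}(\pi_t,\pi_{t+1}).$$
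*If $\delta_t=0$ and $\sigma_t\ge6\beta_k$ for all $t<T$, then $J(\pi_T)\ge J(\pi_0)-36\varepsilon$, for every $T$ and $M$.*

## 4 What the law depends on: sampling, drift, and the sign of the spikes

**Theorem 5** (Three variations; proof in Appendix D).

1. *(Reference samples.) If a query may pair one response from $\pi$ with one from $\pi_0$ on the same prompt, the floor is at most $8\varepsilon$.*
2. *(Drifting window.) Weaken Assumption 1 so that the unit window may depend on the policy as well as the prompt. Then*
$$c\,(\varepsilon+k^{-1/2}\gamma^k\Lambda)\le\mathfrak R\le C\,(\varepsilon+k^{3/2}\gamma^k\Lambda).$$
*The lower bound now holds even if the learner chooses any $G$ responses for each fresh prompt.*
3. *(One-sided spikes.) Under Assumptions 1 and 2 with $M=\infty$ and the restriction $\tilde r\ge r$, the floor $\mathfrak R$ is of order $\min\{1,\varepsilon+\varepsilon^{G-1}L\}$, with constants depending only on $G$.*

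A reference sample therefore stops the accumulation when all policies share one narrow reward window. When the reward level drifts with the policy, no choice of responses stops it. Knowing the sign of the spikes does not change the order of the floor for pairs or triples.

## 5 Discussion

### 5.1 Practitioner's takeaway

In this model, worst-case robustness is governed by how responses are sampled. With on-policy pairs, the choice between the squared and Huber losses comes down to comparing spike amplitude with path length. If the reward range is stable, a reference response removes the dependence on both. If it drifts, each two further responses reduce the accumulating term by a factor of about $\varepsilon$.

### 5.2 Mechanism and open problems

An error that is the gradient of a small potential costs little on a path of any length. Only the remaining error accumulates. Theorems 2 and 3 show that the smallest possible remainder is $\gamma^k$ per unit length, up to powers of $k$.

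Three questions remain. Our bounds differ by a factor $k^2$. We do not know how many queries are needed to reach the floor, and our bound on the range of $A$ is exponential in $k$. The one-sided law at finite $M$ is also open.

### 5.3 Limitations

The lower bounds are worst-case. They use response-dependent contamination, fresh prompts, and offsets that cannot be predicted from the prompt. Repeated prompts or a realizable reward class can give better guarantees. The rule needs the window length and an upper bound on $\varepsilon$. The learner that attains the floor searches a net of $\Pi$, while Theorem 4 guarantees improvement rather than global optimality. Constants are not optimized, and we report no experiments.

## APPENDIX ROADMAP

| Question | Where | Key statements |
|---|---|---|
| Why do the errors cancel? | Appendix A | Lemmas A.1–A.2, Theorem 2, upper bound of Theorem 1 |
| Why can no learner do better? | Appendix B | Lemmas B.1–B.2, Theorem 3, Corollary 1 |
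| How does the rule enter REBEL? | Appendix C | Theorem 4 |
| What changes with the model? | Appendix D | Theorem 5 |

## A THE WITNESS RULE

### A.1 The polynomials

**Lemma A.1.** *Let $k\ge2$ and $\lambda:=2/Z$.*

1. *$q(1-p)=1-q(p)$, and $\Psi$ is a polynomial of degree at most $k-1$ with $\Psi(0)=0$.*
2. *On $[0,u_0]$, we have $0\le\Phi'\le\lambda\le522\,k^{3/2}\gamma^{k-2}$ and $|\Psi'|\le8$. Also $q$ is nondecreasing on $[0,1]$ and $q(\varepsilon)\le\lambda\varepsilon^2/2$.*
3. *$\sum_j(|\phi_j|+|\psi_j|)\le C^k$.*

*Proof.* (1) The derivative $q'$ is symmetric about $1/2$ and $q(1)=1$, which gives the identity. Hence $p-q(p)$ is an odd polynomial in $1-2p$ of degree at most $2k-1$. Since $(1-2p)^2=1-4p(1-p)$, the polynomial $\Psi$ exists. Setting $p=0$ gives $\Psi(0)=0$.

(2) Write $Q(u):=T_{k-2}(2u/u_0-1)$. Then $|Q|\le1$ on $[0,u_0]$ and $Q\ge1$ on $[u_0,1/4]$. The set $\{p:p(1-p)>u\}$ has length $\sqrt{1-4u}$, so
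$$Z=\int_0^{1/4}(1+Q(u))\sqrt{1-4u}\,du>0 .$$
It follows that $\Phi'\ge0$ on $[0,1/4]$, that $\Phi'\le\lambda$ on $[0,u_0]$, that $q$ is nondecreasing, and that $q(\varepsilon)\le\int_0^\varepsilon\lambda p\,dp$.

Since $1/(2u_0)-1=(\gamma+\gamma^{-1})/2$, we have $Q(1/4)\ge\gamma^{2-k}/2$. Substitute $u=u_0+\alpha(1-2\varepsilon)^2/4$ with $\alpha\in[0,1]$. All zeros of $Q$ lie in $[0,u_0]$, so comparing linear factors gives $Q(u)\ge\alpha^{k-2}Q(1/4)$. Therefore
$$Z\ge\frac{\gamma^{2-k}}2\cdot\frac{(1-2\varepsilon)^3}4\int_{1-1/k}^1\alpha^{k-2}\sqrt{1-\alpha}\,d\alpha\ge\frac{\gamma^{2-k}}{64}\cdot\frac{2}{3e\,k^{3/2}} .$$
This gives the bound on $\lambda$.

The derivative $q'$ is nonnegative and nondecreasing on $[0,1/2]$, where it integrates to $1/2$. So $q'\le2$ on $[0,1/4]$, and there $|1-q'|\le1$ and $|p-q(p)|\le1/4$. For $p\le\varepsilon$,
$$\big|\Psi'(p(1-p))\big|=\Big|\frac{1-q'(p)}{(1-2p)^2}+\frac{2(p-q(p))}{(1-2p)^3}\Big|\le4+4 .$$

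(3) Markov's polynomial inequality gives $|q'|\le(2k-1)^2$ on $[0,1]$. This bounds $\Phi$ by $4k^2$ on $[0,1/4]$. The mean value theorem about $p=1/2$ gives the same bound for $\Psi$. Their coefficients in the basis $T_j(8u-1)$ are then at most $8k^2$ in modulus. The monomial coefficients of $T_j(8u-1)$ have absolute sum at most $C^j$. ∎

For $k\ge2$ set $\beta_k:=\frac94\lambda\varepsilon^2$, which is at most $1200\,k^{3/2}\gamma^k$. For $k=2$ we have $Z=1/3$, so $\beta_2=13.5\,\varepsilon^2$. For $k=1$ set $q(p):=p$, $\Psi:=0$, and $\beta_1:=4\varepsilon$. In every case $q(\varepsilon)\le\beta_k/4$.

### A.2 The potential on one prompt

Fix a prompt, its window $I=[b,b+1]$, and a policy with clean value $J_x$ on that prompt. Let $P$ be the law of the observed reward, and put
$$S(\tau):=P(\tilde r>\tau),\quad F:=1-S,\quad u(\tau):=F(\tau)S(\tau),\quad u^\circ(\tau):=F(\tau-1)S(\tau+1).$$
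Define
$$V:=\int_{\mathbb R}(1-2S)\big[\Psi(u)-\Psi(u^\circ)\big]\,d\tau,\qquad U_I:=b+\int_Iq(S)\,d\tau+V .$$
Along a path, write $v:=\frac12\sum_y|\dot\pi(y)|$ and $\omega:=\sum_y\dot\pi(y)\,\mathbb E[A(\tilde r;z)\mid y]$. For almost every $s$, $\dot\pi_s(y)=0$ wherever $\pi_s(y)=0$. Hence $W=\mathbb E_x\int_0^1\omega\,ds$.

**Lemma A.2.** *We have $|U_I-J_x|\le18\varepsilon$. For the capped rule, $|\omega-\dot U_I|\le\beta_kv$ for almost every $s$.*

*Proof.* Let a bar denote clamping to $I$. The mean of $\bar{\tilde r}$ is $b+\int_IS$, which is within $\varepsilon$ of $J_x$.

*The case $k=1$.* Here $U_I=\mathbb E\bar{\tilde r}$. Since $\sum_y\dot\pi(y)=0$, we have $\dot U_I=\sum_y\dot\pi(y)\,\mathbb E[\bar{\tilde r}-\bar z\mid y]$. The numbers $\operatorname{clip}_{[-1,1]}(\tilde r-z)$ and $\bar{\tilde r}-\bar z$ have the same weak sign and modulus at most one. They agree when both rewards lie in $I$. Their conditional means given $y$ thus differ by at most $2\varepsilon$, and $|\omega-\dot U_I|\le4\varepsilon v$.

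Now let $k\ge2$.

*Step 1 (the expected rule).* For independent witnesses with law $P$,
$$\Pr(z_j^-\le\tau<z_j^+)=u(\tau)^j,\qquad\Pr(\tau\in B_j(z))=u(\tau)^j-u^\circ(\tau)^j .$$
Hence $V=\int h\,dP^{\otimes(2k-1)}$. The kernel $h$ is bounded, so by the product rule the second sum in (1) contributes $\dot V$ to $\omega$. Applying Fubini's theorem to the first sum gives
$$\omega=\int_{\mathbb R}\big[\Phi(u)-\Phi(u^\circ)\big]\dot S\,d\tau+\dot V.\tag{2}$$

*Step 2 (tail estimates).* Let $\varepsilon_-$ and $\varepsilon_+$ be the masses of $P$ below and above $I$, so that $\varepsilon_-+\varepsilon_+\le\varepsilon$. Ignoring the endpoints of $I$:

- For $\tau\in I$, we have $u^\circ\le\varepsilon_-\varepsilon_+\le\varepsilon^2/4\le u_0$ and $|\dot S|\le v$.
- For $\tau\notin I$, we have $0\le u^\circ\le u\le u_0$ and $|\dot S|\le\varepsilon v$.

The last inequality holds because $\sum_y\dot\pi(y)=0$ and, for $\tau\notin I$, the numbers $\Pr(\tilde r>\tau\mid y)$ lie in a common interval of length $\varepsilon$. Next,
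$$u-u^\circ=F(\tau)\,P\big((\tau,\tau+1]\big)+S(\tau+1)\,P\big((\tau-1,\tau]\big).$$
Each of the two terms integrates to at most $\varepsilon_+$ over $\tau>b+1$, and to at most $\varepsilon_-$ over $\tau<b$. Thus
$$\int_{I^c}(u-u^\circ)\,d\tau\le2\varepsilon.\tag{3}$$

*Step 3 (the value).* By definition, $(1-2S)\Psi(u)=S-q(S)$. Lemma A.1(2) and (3) give
$$\Big|V-\int_I(S-q(S))\,d\tau\Big|\le8\cdot\frac{\varepsilon^2}4+8\cdot2\varepsilon\le17\varepsilon .$$
So $U_I$ is within $17\varepsilon$ of $b+\int_IS$, and within $18\varepsilon$ of $J_x$.

*Step 4 (the derivative).* We have $\dot U_I=\int_I\Phi(u)\dot S\,d\tau+\dot V$. Subtracting this from (2) cancels $\dot V$, and
$$|\omega-\dot U_I|\le\int_I\Phi(u^\circ)|\dot S|+\int_{I^c}\big[\Phi(u)-\Phi(u^\circ)\big]|\dot S|\le\frac{\lambda\varepsilon^2}4v+\lambda\cdot2\varepsilon\cdot\varepsilon v=\beta_kv.\qquad∎$$

### A.3 Proofs of Theorem 2 and the upper bound of Theorem 1

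*Proof of Theorem 2.* The potential $U_I$ is the integral of a bounded kernel against a power of $P$, so it is absolutely continuous along the path. For the capped rule, integrate Lemma A.2 over $s$ and average over $x$.

For the uncapped rule, define
$$U_\infty:=U_I+\int_{b+1}^\infty q(S)\,d\tau-\int_{-\infty}^bq(F)\,d\tau .$$
For $k\ge2$, Step 1 gives $\omega=\int\Phi(u)\dot S\,d\tau+\dot V=\dot U_\infty$. For $k=1$ we have $U_\infty=\mathbb E\tilde r$, and again $\omega=\dot U_\infty$. Both added integrals lie in $[0,Mq(\varepsilon)]$. Hence $|U_\infty-J_x|\le18\varepsilon+\beta_kM/4$, and the bound follows by applying this at the two endpoints.

Without contamination, $u^\circ\equiv0$, and $u$ and $\dot S$ vanish off $I$. All the error terms are then zero. Finally, the bound on $|A|$ follows from $|B_j|\le2$ and Lemma A.1(3). ∎

*Proof of the upper bound.* Regret never exceeds one. Fix $\alpha>0$ and a finite $\alpha$-net of $\Pi$. The objective $J$ is 1-Lipschitz in path length, so the net contains an $\alpha$-optimal policy. Join $\pi_0$ to each net point by a path in $\Pi$ of length at most $L+\alpha$. Use the capped rule if $L\le M$ and the uncapped rule otherwise.

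To estimate the measured gain of a path, draw $s$ uniformly, query $\pi_s$, and record $A(\tilde r_1;z)\,\partial_s\log\pi_s(y_1|x)$. This has mean $W$. Its modulus is at most $Y:=C^kR\,|\partial_s\log\pi_s(y_1|x)|$, where $R=1$ for the capped rule and $R=2M+1$ for the uncapped rule. The variable $Y$ is integrable and its law does not depend on the instance.

By truncation at any level $H$, the average of $n$ records has mean absolute error at most $2\mathbb E[Y\mathbf 1\{Y>H\}]+H/\sqrt n$. This can be made arbitrarily small, uniformly over instances.

Output the net point with the largest estimate. By Theorem 2, its expected regret is at most $\alpha+2(36\varepsilon+\beta_k(\Lambda+\alpha))+o(1)$. Let $n\to\infty$ and then $\alpha\to0$. ∎

## B LOWER BOUNDS

### B.1 Two priors

**Lemma B.1.** *There are laws $\nu_+,\nu_-$ on $[0,\varepsilon]\cup[1-\varepsilon,1]$ with equal moments up to order $2k$ such that*
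$$\nu_w(p>1/2)=\frac{1+w\Delta}2\quad(w=\pm1),\qquad \frac{\gamma^k}{4\sqrt k}\le\Delta\le1 .$$

*Proof.* Draw $\vartheta$ uniformly from $[0,2\pi]$ and put $R:=|1-\varepsilon-\varepsilon e^{i\vartheta}|\in[1-2\varepsilon,1]$. Draw a sign $\chi$ with
$$\mathbb E[\chi\mid\vartheta]=w(1-2\varepsilon)\cos(k\vartheta)/R,$$
and let $\nu_w$ be the law of $p:=(1+\chi R)/2$.

The even moments of $\chi R$ do not depend on $w$. For $j<k$,
$$\mathbb E(\chi R)^{2j+1}=w(1-2\varepsilon)\,\mathbb E[R^{2j}\cos k\vartheta]=0,$$
because $R^{2j}$ is a trigonometric polynomial of degree $j$. So the moments agree up to order $2k$.

With $c_j:=\binom{2j}j4^{-j}$, the binomial series gives $1/R=(1-\varepsilon)^{-1}\big|\sum_jc_j\gamma^je^{ij\vartheta}\big|^2$. Therefore
$$\Delta=(1-2\varepsilon)\,\mathbb E\frac{\cos k\vartheta}R=\frac{1-2\varepsilon}{1-\varepsilon}\sum_{j\ge0}c_jc_{j+k}\gamma^{2j+k}\ge\frac12c_k\gamma^k .$$
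Finally, $c_k\ge1/(2\sqrt k)$. ∎

### B.2 From two worlds to a regret bound

A *type* specifies, for each $y\in\{0,\dots,N\}$, a joint law of $(r,\tilde r)$ that satisfies the assumptions with offset zero. The *gap vector* of a group is $(\tilde r_i-\tilde r_1)_{i\le G}$. For a function $g$ of the response, write $g(\pi):=\mathbb E_{y\sim\pi}g(y)$.

**Lemma B.2.** *Let $\Pi$ consist of prompt-independent policies. Let $\mathbb Q_+,\mathbb Q_-$ be laws on types with uniformly bounded rewards. Suppose that:*

1. *under $\mathbb Q_w$, response $y$ has mean clean reward $c_0+w\,g(y)$, for a constant $c_0$;*
2. *for every $\pi\in\Pi$, the two laws of the responses and gap vector of a group on a fresh type are within total variation $\delta$.*

*Then every learner with $n$ queries has worst-case expected regret at least $\frac12(1-n\delta)(\sup_\Pi g-\inf_\Pi g)$.*

*Proof.* Draw $w$ uniformly and split $[0,1]$ into $K$ equal cells. Give each cell an independent type from $\mathbb Q_w$ and an independent offset uniform on $[0,K]$. This defines a random valid instance. Fix the learner and let $K\to\infty$.

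With probability at least $1-n^2/K$, all queries fall in different cells. On a new cell, the offset makes $\tilde r_1$ uniform on $[0,K]$ and independent of the responses and gaps, up to total variation $O(1/K)$. Coupling the queries one at a time, the two transcript laws are within $n\delta+o(1)$.

By the law of large numbers over cells, $J(\pi)$ equals $w\,g(\pi)$ plus a constant, up to an error that tends to zero in mean, uniformly in $\pi$. The expected regrets in the two worlds therefore sum to
$$(\sup g-\inf g)-\big(\mathbb E_+g(\hat\pi)-\mathbb E_-g(\hat\pi)\big)-o(1)\ \ge\ (1-n\delta)(\sup g-\inf g)-o(1).$$
The worst case is at least half of this sum. ∎

### B.3 Proof of Theorem 3

*Step 1 (construction).* Set
$$m:=\min\{\lfloor M\rfloor-1,\ \lfloor L/3\rfloor,\ \lfloor2/\Delta\rfloor\}\ge1,$$
so that $m\Delta\ge\min\{1,\Delta\Lambda/6\}$. In world $w$, we generate a random type by assigning its rewards at responses $0,1,2,\dots$ in order. We use *mass* for probability under this generation.

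A type is *idle at height $e\in\{0,1\}$* when $\tilde r=r=e$. At response $0$ it is idle at a uniformly random height. There are $m$ cycles of three responses each. After response $3m$, nothing changes.

At the start of a cycle, select at random mass exactly $1/8$ of the types idle at height $0$ and call them *risers*. Select mass exactly $1/8$ of those idle at height $1$ and call them *fallers*. All other types keep their current reward law through the cycle.

A riser draws $D$ uniformly from $\{1,\dots,m\}$ and an independent fair bit $\zeta$. It draws $p\sim\nu_w$ if $\zeta=1$ and $p\sim\nu_{-w}$ if $\zeta=0$. Put $\iota:=\mathbf 1\{p>1/2\}$ and $D':=D+\zeta$. With $\xi\sim\mathrm{Bernoulli}(p)$ drawn afresh at each evaluation, its next three responses are:

| Response | Observed reward | Clean reward |
|---|---|---|
| load | $-D\iota+D\xi$ | $0$ |
| move | $-D\iota+D'\xi$ | $\zeta\iota$ |
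| unload, if $2\le D'\le m$ | $-D\iota+D'\iota$ | $\zeta\iota$ |

After unloading, the type is idle at height $\zeta\iota$. If $D'\in\{1,m+1\}$, the type is instead *frozen*: it keeps the law of the move response forever.

A faller is generated as a riser of world $-w$, with every clean and observed reward $a$ replaced by $1-a$.

*Step 2 (validity and drift).* Clean rewards are deterministic given the type and lie in $\{0,1\}$. An observed reward differs from the clean one only if $\xi\ne\iota$, which has probability at most $\varepsilon$. The displacement is at most $m+1\le M$.

A riser's clean reward goes up with probability $(1+w\Delta)/4$. A faller's goes down with probability $(1-w\Delta)/4$. Each cycle therefore changes the mean clean reward by $w\Delta/16$, at its move response.

Since $m\Delta\le2$, each clean value always has mass at least $3/8$. Each cycle freezes mass $1/(4m)$, so the frozen mass never exceeds $1/4$. Thus at least $1/8$ is idle at each height when a cycle starts, and the selections are possible.

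Condition 1 of Lemma B.2 holds with $c_0=1/2$ and with $g$ nondecreasing from $g(0)=0$ to $g(N)=m\Delta/16$.

*Step 3 (identical gap laws).* Fix an edge $\{j,j+1\}$ and responses $y_1,\dots,y_G$ on that edge. The idle, frozen, rising, and falling types have masses that do not depend on $w$. We check that each kind contributes the same gap law in both worlds. We repeatedly use the following fact: by Lemma B.1 and $G\le2k$, the law of $(\xi_1,\dots,\xi_G)$ is the same under $p\sim\nu_+$ as under $p\sim\nu_-$.

- *Unselected idle types.* The gap vector is zero, at either height.
- *Risers on a load edge.* The gap law is determined by $(D,p)$. In both worlds, $D$ is uniform and $p$ independently has law $(\nu_++\nu_-)/2$.
- *Risers on a move edge.* The common term $-D\iota$ cancels. Given $(D,\zeta)$, the gap vector is a fixed function of $(\xi_1,\dots,\xi_G)$, and $p$ has law $\nu_+$ or $\nu_-$. The fact applies.
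- *Risers that unload.* The term $-D\iota$ cancels again, so the gap law is determined by $(D',p)$. The law of $D'$ does not depend on $w$. Given any $D'\in\{2,\dots,m\}$, the bit $\zeta$ is fair. Hence $p\sim(\nu_++\nu_-)/2$ in both worlds.
- *Frozen risers, including those frozen in this cycle.* The gaps are $D'(\xi_i-\xi_1)$. Given $D'=1$ we have $p\sim\nu_{-w}$, and given $D'=m+1$ we have $p\sim\nu_w$. The fact applies to each case.

Fallers follow by reflection. So condition 2 holds for the chain class with $\delta=0$. Lemma B.2 gives regret at least $m\Delta/32$, which implies the displayed bound.

*Step 4 (the bound $\varepsilon$).* Let $\tilde r\sim\mathrm{Bernoulli}(1/2)$ for every response. Let $r\sim\mathrm{Bernoulli}(1/2+w\,g(y))$, where $g(0)=-\varepsilon$ and $g(y)=\varepsilon$ for $y\ge1$. Couple them so that they differ with probability $\varepsilon$. Lemma B.2 with $\delta=0$ gives regret at least $\varepsilon$.

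*Step 5 (the log-linear class).* For independent integer-valued $y,y'$ with the same law,
$$\mathbb E|y-\mathbb Ey|\le\mathbb E|y-y'|\le\mathbb E(y-y')^2=2\operatorname{Var}y .$$
The speed of $\theta\mapsto\pi_\theta$ is therefore $\kappa\,\mathbb E|y-\mathbb Ey|\le2\kappa\operatorname{Var}y=\partial_\theta\mathbb Ey$. So the whole class has length at most $N$.

The policy $\pi_\theta$ puts mass at most $\sum_{i\ge1}e^{-\kappa i^2}\le2e^{-\kappa}$ outside the edge containing $\theta$. By Step 3, condition 2 holds with $\delta=2Ge^{-\kappa}$, and $n\delta\le1/2$. Since $e^\kappa\ge8$, the two extreme policies put mass at least $3/4$ on responses $0$ and $N$ respectively. The range of $g$ over the class is thus at least half its range over responses. Lemma B.2 loses at most a factor of four. ∎

*Proofs of Theorem 1 (lower bound) and Corollary 1.* Averaging the two bounds of Theorem 3 gives the lower bound of Theorem 1. The displayed bound of Theorem 3 gives the first claim of the corollary. It also shows that $\mathfrak R\le\delta<1/32$ requires $\gamma^k\Lambda<24\sqrt k$. By the upper bound, $Ck^{3/2}\gamma^k\Lambda\le\delta-72\varepsilon$ suffices. Both conditions are first met at $k=(1+o(1))\log\Lambda/\log(1/\gamma)$. ∎

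## C PROOF OF THEOREM 4

*Step 1 (the fit).* Let $\bar A_t(x,y):=\mathbb E[A(\tilde r;z)\mid x,y]$, with witnesses drawn from $\pi_t$. The responses and witnesses are independent given $x$, so $\mathbb Eg_t^2=2\sigma_t^2$ and $\mathbb E[g_ta_t]=2\,\mathbb E[\tilde f_t\bar A_t]$. The hypothesis on the fit becomes
$$\mathbb E[\tilde f_t\bar A_t]\ge\sigma_t^2/2-\delta_t/4 .\tag{4}$$

*Step 2 (the update).* Fix $x$ and write $\sigma_x^2:=\mathbb E_{\pi_t}\tilde f_t^{\,2}$ and $d_x:=\mathrm{TV}(\pi_t,\pi_{t+1})$. We have $\pi_{t+1}/\pi_t=e^{\eta\tilde f_t}/Z_x$, where $1\le Z_x\le1+\eta^2\sigma_x^2$. Hence
$$\mathbb E_{\pi_t}\Big|\frac{\pi_{t+1}}{\pi_t}-1-\eta\tilde f_t\Big|\le2(Z_x-1)\le2\eta^2\sigma_x^2 .$$
Since $\eta\sigma_x\le1$, this also gives $d_x\le\frac32\eta\sigma_x$.

*Step 3 (the measured gain).* Join $\pi_t$ to $\pi_{t+1}$ by a straight segment. Theorem 2 does not require the segment to lie in $\Pi$. At position $s$, the joint law of the witnesses has moved by at most $(2k-2)s\,d_x$ in total variation. The expected transformed reward has therefore moved by at most $4kA_{\max}s\,d_x$. The measured gain of the segment on prompt $x$ is at least
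$$\eta\,\mathbb E_{\pi_t}[\tilde f_t\bar A_t]-2A_{\max}\eta^2\sigma_x^2-4kA_{\max}d_x^2\ \ge\ \eta\,\mathbb E_{\pi_t}[\tilde f_t\bar A_t]-10kA_{\max}\eta^2\sigma_x^2 .$$
Average over $x$, then use (4) and the bound on $\eta$. The segment has measured gain at least $\frac\eta4(\sigma_t^2-\delta_t)$.

*Step 4 (assembly).* Apply Theorem 2 once, to the concatenation of all $T$ segments. This proves the displayed inequality. For the last claim, $\mathbb E_xd_x\le\frac32\eta\sigma_t$, and $\frac14\sigma_t^2\ge\frac32\beta_k\sigma_t$ whenever $\sigma_t\ge6\beta_k$. ∎

## D PROOF OF THEOREM 5

### D.1 Reference samples

Draw $y\sim\pi$ and $y'\sim\pi_0$. The statistic $\operatorname{clip}_{[-1,1]}(\tilde r-\tilde r')$ equals $r-r'$ except with probability at most $2\varepsilon$, and the two never differ by more than $2$. Its mean is thus within $4\varepsilon$ of $J(\pi)-J(\pi_0)$. Maximizing its empirical mean over a fine net gives a floor of at most $8\varepsilon$. ∎

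### D.2 A drifting window

*Upper bound.* The estimate on $|U_\infty-J_x|$ in Appendix A.3 involves one policy at a time, and $U_\infty$ does not depend on the choice of window. So the uncapped rule needs no change.

For the capped rule, fix a prompt on which the path has length $\ell_x$. Cut the path at no more than $2\ell_x$ points into pieces of length at most $1/2$. Every policy on a piece shares a response with the first policy of that piece, so their unit windows intersect. All clean rewards on a piece therefore lie in one window of length $3$. In particular, $J$ is 3-Lipschitz in path length.

Divide all rewards by $3$, and apply Lemma A.2 on each piece with its own window. At a cut, both windows contain the current clean rewards. Write them as $I=[b,b+1]$ and $I'=[b',b'+1]$ with $b\le b'\le b+1$. Then
$$0\le U_{I'}-U_I=\int_b^{b'}q(F)\,d\tau+\int_{b+1}^{b'+1}q(S)\,d\tau\le2q(\varepsilon)\le\beta_k/2 .$$
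The cuts add at most $\beta_k\ell_x$ to the error. The bound $|U_I-J_x|\le18\varepsilon$ is still used only at the two ends of the whole path. In the original units, the tracking error is at most $3(36\varepsilon+2\beta_k\ell)$. The net argument of Appendix A.3 completes the proof.

*Lower bound.* Use the chain class and put $d(y):=\min(y,\lfloor\Lambda\rfloor)$. In world $w$, a type draws a fair sign $\chi$ and $p\sim\nu_{\chi w}$. With $\xi$ and $\iota$ as in Appendix B.3, set
$$\tilde r=\chi\,d(y)\,\xi,\qquad r=\chi\,d(y)\,\iota .$$
Each chain policy has its clean rewards in a unit window, and Assumption 2 holds.

For any choice of $G$ responses, the observations are a function of $(\chi,\xi_1,\dots,\xi_G)$, whose law does not depend on $w$. The mean clean reward is $w\Delta\,d(y)/2$. The proof of Lemma B.2 then gives regret at least $\Delta\lfloor\Lambda\rfloor/4$. Step 4 of Appendix B.3 gives the term $\varepsilon$, again for any choice of responses. ∎

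### D.3 One-sided spikes

*Upper bound.* Use $G-1$ witnesses and write $z_*:=\min_iz_i$. Set
$$h(a_1,\dots,a_G):=\frac1G\sum_i\min\big\{a_i-\min_ja_j,\ 1\big\},\qquad A(a;z):=G\big[\operatorname{clip}_{[-1,0]}(a-z_*)+h(a,z)\big].$$
With a bar denoting clamping to $I$, take the potential $U:=\mathbb E[\min_i\bar{\tilde r}_i+h(\tilde r_1,\dots,\tilde r_G)]$. On an uncontaminated group the bracket equals the clean sample mean, and it is always within $2$ of that mean. Hence $|U-J_x|\le2G\varepsilon$.

Because $\sum_y\dot\pi(y)=0$,
$$\dot U=G\sum_y\dot\pi(y)\,\mathbb E\big[\min(\bar{\tilde r},\bar z_*)-\bar z_*+h(\tilde r,z)\mid y\big].$$
All observed rewards are at least $b$. If some witness is clean, then $z_*\in I$ and $\min(\bar{\tilde r},\bar z_*)-\bar z_*=\operatorname{clip}_{[-1,0]}(\tilde r-z_*)$. Otherwise these two quantities differ by at most one. Thus $|\omega-\dot U|\le2G\varepsilon^{G-1}v$, and the argument of Appendix A.3 applies.

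*Lower bound.* Let $p_i:=i\varepsilon/(G-1)$. Let $\mu$ be the signed measure of total variation one that is a positive multiple of
$$\sum_{i=0}^{G-1}(-1)^{G-1-i}\binom{G-1}i(1-p_i)^{-2}\,\delta_{p_i}.$$
A finite difference of order $G-1$ annihilates polynomials of lower degree. So $\int p^i(1-p)^{G-i}d\mu=0$ for $i\le G-2$. The derivative of order $G-1$ of $(1-p)^{-2}$ is at least $G!$ on $[0,\varepsilon]$. Hence the net mass $\Delta':=\int d\mu$ is at least $c_G\,\varepsilon^{G-1}$, for some $c_G>0$.

Run $\min\{\lfloor L/3\rfloor,\lfloor2/\Delta'\rfloor\}$ cycles as in Appendix B.3, with the following changes. A riser draws $p\sim|\mu|$ and an independent $D$ uniform on $\{2,\dots,H+1\}$. It sets $\zeta=1$ exactly when $\mu$ has sign $w$ at $p$. Its clean rewards at load, move, and unload are $0,\zeta,\zeta$. A faller uses the sign $-w$ and has clean rewards $1,1-\zeta,1-\zeta$. At load and move, the observed reward is $D$ with probability $p$ and is clean otherwise. At unload it is clean. No type is frozen.

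All spikes are upward, and each cycle changes the mean clean reward by $w\Delta'/8$. Each height keeps mass at least $1/4$, so the selections are possible. The gap laws compare as follows.

- On a load edge, the gap law does not involve $\zeta$.
- On an unload edge, $\zeta$ only shifts $D$ by at most one, which changes the law by at most $1/H$.
- On a move edge, fix the set of spiked positions and let $i$ be its size. If $i\le G-2$, its probability $p^i(1-p)^{G-i}$ has the same integral under the positive and negative parts of $\mu$. The two worlds then agree. If $i\ge G-1$, at most one reward is clean, and $\zeta$ again only shifts $D$ by at most one.

The law of $p$ does not depend on $w$, so condition 2 of Lemma B.2 holds with $\delta\le2/H$. For a fixed learner, let $H\to\infty$. The regret is at least a constant multiple of $\min\{1,\Delta'L\}$.

For the term $\varepsilon$, repeat Step 4 of Appendix B.3 with clean means $1/2-\varepsilon/2+w\,g(y)/2$. These lie in $[1/2-\varepsilon,1/2]$, so the coupling can be chosen with $\tilde r\ge r$. ∎
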